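\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}}

\title{The Nearest Correlation Matrix in High Dimensions:\\ Sharp Error Bound, Worst Targets, and Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let an $n\times n$ correlation matrix be perturbed off the diagonal by centered i.i.d.\ errors, bounded or Gaussian, with standard deviation $\sigma\leq1$. The nearest correlation matrix is known to recover the original with squared Frobenius error at most $(4+o(1))\sigma n^{3/2}$. We show that, for each such error law, the best possible constant is $(272+20\sqrt{10})/243\approx1.380$. It is attained if and only if asymptotically all of the trace of the original matrix is carried by eigenvalues asymptotic to $\tfrac16(8+\sqrt{10})\sigma\sqrt n$. The proof combines a deterministic variational formula, which gives the error at every correlation matrix up to $o(\sigma n^{3/2})$, with a matrix inequality that handles the $n$ diagonal constraints. Finally, eigenvalue shrinkage before projection brings the constant arbitrarily close to $4\sqrt6/9\approx1.089$. No estimator has a smaller constant under Gaussian errors, and no smaller constant is achievable for every bounded error law.

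\textbf{MSC2020 subject classifications:} Primary 62H12, 60B20; secondary 15A42, 62C20, 90C22.
\end{abstract}

\section{Introduction}

Correlations that are estimated or elicited one pair at a time seldom fit together. The resulting matrix $\tilde C$ is symmetric with unit diagonal, but in high dimensions it typically lies outside the elliptope,
$$
\mathcal{E}_n=\{C\in\mathbb{R}^{n\times n}:C=C',\ C\succeq0,\ C_{ii}=1\}.
$$
It is usually replaced by $C^*$, the closest point of $\mathcal{E}_n$ in the Frobenius norm \citep{Higham}. \citet[theorem~5]{Hansen} shows that this repair also removes noise. If $\tilde C=C_0+E$, where $C_0\in\mathcal{E}_n$ is an arbitrary target and $E$ has bounded, centered i.i.d.\ off-diagonal entries with variance $\sigma^2$, then almost surely
\begin{equation}\label{eq:hansen}
\|C^*-C_0\|_F^2\leq(4+o(1))\sigma n^{3/2}\qquad\text{and}\qquad 1-R_n\leq\frac{8+o(1)}{\sigma\sqrt n},
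\end{equation}
where $R_n=\|\tilde C-C^*\|_F^2/\|E\|_F^2$ is the repair fraction. The argument is trace duality, which applies equally to Gaussian errors and gives no lower bounds.

There are three reasons to ask how far (\ref{eq:hansen}) can be improved. First, the target is unknown in applications, so a usable guarantee must be uniform over $\mathcal{E}_n$, and one would like to know which targets make it tight. Second, projections of this kind are used to release cosine similarities privately \citep{CohenAddad} and to calibrate them when features are missing \citep{YuMa}, and those analyses also determine the error only up to a constant factor. Third, singular value thresholding achieves the same order of error as the projection \citep{Chatterjee15}, so their worst cases can be compared only through constants.

This paper finds the sharp form of (\ref{eq:hansen}). The exponent $3/2$ is correct, the best constant in place of $4$ is $\kappa\approx1.380$, and we identify all sequences of targets that attain it (Theorem~\ref{thm:worst}). One of them consists of uncorrelated groups of about $1.860\,\sigma\sqrt n$ perfectly correlated variables. The best constant in place of $8$ is $4$ (Corollary~\ref{cor:balanced}). The results hold for bounded or Gaussian errors, and $\sigma$ may tend to zero as long as $\sigma\sqrt n\to\infty$. The proof has two parts. Theorem~\ref{thm:formula} expresses the error at an arbitrary target, up to $o(\sigma n^{3/2})$, through a deterministic minimization over diagonal matrices, which represent the Lagrange multipliers of the constraints $C_{ii}=1$. These multipliers are in general unequal (Remark~\ref{rem:unequal}) and need not commute with the target. Proposition~\ref{prop:ineq} bounds the resulting expression by means of a rearrangement inequality for spectral projections.

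The closest earlier work concerns signals of fixed rank. In that setting \citet[table~III]{GavishDonoho} compute the best constant relating the error of several shrinkage rules to the nuclear norm of the signal, and they report $1.38$ for soft thresholding at the edge of the noise spectrum. The number $\kappa$ is therefore not new. What is new is that it governs the nearest correlation matrix, which is not an eigenvalue shrinkage rule, and that it does so uniformly over targets of every rank. Our proof uses the dual form of the projection \citep{QiSun}, and it reads the error off a value function in the spirit of \citet{Chatterjee14}. The description of outlying eigenvalues by subordination is that of \citet{Biane} and \citet{CDFF}; see \citet{Huang} for perturbations of growing rank. We prove the versions we need, since neither the target nor the multipliers have bounded norm.

The remaining result concerns arbitrary estimators. \citet{Chatterjee15} proves that the order $n^{3/2}$ is minimax for positive semidefinite matrices with bounded entries, with unspecified constants. Theorem~\ref{thm:minimax} shows that under Gaussian errors the minimax constant over $\mathcal{E}_n$ is $4\sqrt6/9$, and it gives a lower bound for smooth non-Gaussian error densities in terms of their Fisher information. The worst-case error of the nearest correlation matrix thus exceeds the optimum by $26.7$ percent under Gaussian errors, and by at least that much under bounded errors.

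\section{Theoretical Results on the Worst Case}\label{sec:worst}

Let $\xi_{ij}$, $1\leq i<j<\infty$, be independent copies of a random variable $\xi$ with mean zero and variance one, which is either bounded or standard normal. Throughout,
\begin{equation}\label{eq:model}
\tilde C=C_0+E,\qquad E_{ij}=E_{ji}=\sigma\xi_{ij},\quad E_{ii}=0,\qquad 0<\sigma\leq1,\quad\sigma\sqrt n\to\infty.
\end{equation}
The target $C_0\in\mathcal{E}_n$ and the noise level $\sigma$ are deterministic and may depend on $n$, while the law of $\xi$ is fixed. This includes the model behind (\ref{eq:hansen}). Limits are taken as $n\to\infty$. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms, $\langle X,Y\rangle=\tr(XY)$, and $\lambda_1\geq\lambda_2\geq\cdots$ for eigenvalues. Functions of symmetric matrices, such as the positive part $X_+$, act on the eigenvalues.

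Define
$$
\ell(\theta)=\begin{cases}\theta^2,&0\leq\theta\leq1,\\ 6-8/\theta+3/\theta^2,&\theta>1,\end{cases}
\qquad\kappa=\frac{272+20\sqrt{10}}{243},\qquad\theta_*=\frac{8+\sqrt{10}}{6}.
$$
For $\theta\geq1$ put $x=1-1/\theta$, and let $x_*=1-1/\theta_*=(1+\sqrt{10})/9$. Then $\ell(\theta)=1+2x+3x^2$ and
\begin{equation}\label{eq:factor}
\kappa-\ell(\theta)/\theta=(x-x_*)^2(3x+6x_*-1).
\end{equation}
So $\kappa$ is the maximum of $\ell(\theta)/\theta$, and $\theta_*\approx1.860$ is the only maximizer.

\begin{theorem}[Sharp error bound]\label{thm:worst}
Assume (\ref{eq:model}).\newline
(i) The worst-case risk of the nearest correlation matrix is
$$
\sup_{C_0\in\mathcal{E}_n}\E\|C^*-C_0\|_F^2=(\kappa+o(1))\,\sigma n^{3/2},
$$
and $\limsup\|C^*-C_0\|_F^2/(\sigma n^{3/2})\leq\kappa$ almost surely for every sequence of targets.\newline
(ii) A sequence of targets satisfies $\|C^*-C_0\|_F^2/(\sigma n^{3/2})\to\kappa$ almost surely if and only if there are orthogonal projections $P_n$ such that
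\begin{equation}\label{eq:extremal}
\|C_0-\theta_*\sigma\sqrt n\,P_n\|_*=o(n).
\end{equation}
\end{theorem}

For an example, split the variables into groups of size $\lfloor\theta_*\sigma\sqrt n\rfloor$, with one smaller group for the remainder. Let the correlation be one within groups and zero between them. The nonzero eigenvalues of $C_0$ are the group sizes, so (\ref{eq:extremal}) holds. The condition involves the spectrum only, and it says that the hardest targets have about $0.538\sqrt n/\sigma$ factors of equal strength.

\section{The Error at a Given Target}\label{sec:target}

We rescale the problem so that the spectrum of the noise fills $[-2,2]$:
$$
a=\frac{1}{\sigma\sqrt n},\qquad A=aC_0,\qquad W=aE,\qquad r=\tr A=na.
$$
Then $\sqrt n\leq r=o(n)$, and a squared error of $r$ on this scale is a squared error of $\sigma^2nr=\sigma n^{3/2}$ on the original scale. The eigenvalues of $A$ are denoted by $\theta_1\geq\cdots\geq\theta_n$.

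\subsection{A Variational Formula}

Let $\mathcal{B}$ be the set of matrices $B=\diag(b_1,\ldots,b_n)$ with $b_i>0$ and $\frac1n\sum_ib_i^{-2}\leq1$. For $B\in\mathcal{B}$ let $\bar b=\frac1n\sum_ib_i$, and for $\omega\geq0$ let
$$
m(\omega)=\frac1n\sum_{i=1}^n\frac{1}{\omega+b_i},\qquad m_0=m(0),\qquad s(\omega)=m_0-m(\omega),\qquad z(\omega)=\omega-s(\omega).
$$
Set $s(\omega)=z(\omega)=0$ for $\omega<0$. With $\omega_k=\lambda_k(A-B)$, $s_k=s(\omega_k)$, and $z_k=z(\omega_k)$, define
$$
U(B)=\sum_kz_k^2+2r(\bar b+m_0)-\|A\|_F^2,\qquad L(B)=4rm_0-4\sum_kz_ks_k-U(B).
$$

\begin{theorem}[Variational formula]\label{thm:formula}
Assume (\ref{eq:model}), take any sequence of targets, and let $B_n\in\mathcal{B}$ satisfy $U(B_n)\leq\inf_{\mathcal{B}}U+o(r)$. Then, almost surely and in expectation,
$$
\|C^*-C_0\|_F^2=\sigma^2n\{L(B_n)+o(r)\},\qquad\|E\|_F^2-\|\tilde C-C^*\|_F^2=\sigma^2n\{U(B_n)+o(r)\}.
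$$
\end{theorem}

The projection has the form $aC^*=(A+W-D)_+$, where $D$ is a diagonal matrix of multipliers. In the proof, $B+m_0I_n$ takes the place of $D$. This keeps the bulk of the spectrum of $A+W-D$ below zero, and the positive $z_k$ are the locations of the outliers. At $B=I_n$, direct substitution gives
\begin{equation}\label{eq:atI}
L(I_n)=\sum_j\ell(\theta_j),\qquad U(I_n)=\sum_ju(\theta_j),\qquad u(\theta)=4\theta-\theta^2+\mathbf{1}\{\theta>1\}(\theta+\theta^{-1}-2)^2.
\end{equation}
Since $u(\theta)\leq4\theta$, we have $U(I_n)\leq4r$.

\begin{remark}[Unequal multipliers]\label{rem:unequal}
The choice $B=I_n$ corresponds to soft thresholding at the edge, and it can be suboptimal at the leading order. Let $C_0$ be block diagonal, with blocks $I_{n/2}$ and the all-ones matrix of order $n/2$. Then $U(I_n)=(2+o(1))r$. If $b_i=\frac34$ on the first block and $b_i=3$ on the second, then $B\in\mathcal{B}$, $m_0=\frac56$, and the only positive $z_k$ is $\frac r2-3-\frac56+o(1)$. Hence $U(B)=(\frac{19}{12}+o(1))r$.
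\end{remark}

We record some bounds that are used repeatedly. The quantity $(\omega+b)^{-2}$ is an increasing concave function of $b^{-2}$, so Jensen's inequality gives $-m'(\omega)\leq(1+\omega)^{-2}$ for $B\in\mathcal{B}$. Integrating, and noting that $\omega_k\leq\theta_k$, we obtain, for $\omega\geq0$,
\begin{equation}\label{eq:jensen}
0\leq s(\omega)\leq\frac{\omega}{1+\omega},\qquad m(\omega)\leq\frac{1}{1+\omega},\qquad\sum_k(\omega_k)_+\leq r.
\end{equation}
It also follows that $z$ is nonnegative, nondecreasing, and convex on $\mathbb{R}$.

\subsection{A Matrix Inequality}

The minimizer of $U$ has no evident closed form. The next result makes it unnecessary to find it.

\begin{proposition}\label{prop:ineq}
For every target and every $B\in\mathcal{B}$, $L(B)\leq\kappa r$.
\end{proposition}

We need a scalar inequality, proved in the Appendix, and a lemma that substitutes for commutativity of $A$ and $B$.

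\begin{lemma}[Scalar bound]\label{lem:scalar}
For $\omega\geq0$ and $b>0$, let $x=\omega/(1+\omega)$ and
$$
q(\omega,b)=\frac{\omega b+3x^2-2\omega x}{\omega+b},\qquad c(b)=\sup_{\omega\geq0}q(\omega,b).
$$
Then $0\leq\partial q/\partial b\leq4$ and $1+q(\omega,1)=\ell(1+\omega)/(1+\omega)$. The function $c$ is nonnegative and nondecreasing, and $2-b+c(b)\leq\kappa+(\kappa/\theta_*)(b^{-1}-1)$.
\end{lemma}

\begin{lemma}[Rearrangement]\label{lem:rearr}
Let $Q$ be an orthogonal projection that commutes with $A-B$, and let $c$ be any nonnegative nondecreasing function. Then $\tr\{c(B)AQ\}\geq\tr\{c(B)QAQ\}\geq0$.
\end{lemma}

\noindent{\bf Proof.}
Let $P=I_n-Q$. Since $P(A-B)Q=0$ and $P_{ii}=\sum_jP_{ij}^2$, the two traces differ by
$$
\tr\{c(B)PBQ\}=\sum_{i,j}P_{ij}^2\,c(b_i)(b_i-b_j)=\tfrac12\sum_{i,j}P_{ij}^2\{c(b_i)-c(b_j)\}(b_i-b_j)\geq0.
$$
The second inequality holds because $c(B)\succeq0$ and $QAQ\succeq0$.\hfill$\square$

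\pf{Proof of Proposition~\ref{prop:ineq}}
Sums over $k$ are restricted to $\omega_k>0$. Let $v_k$ be the corresponding orthonormal eigenvectors of $A-B$, and put $P=\sum_kv_kv_k'$ and $Q=I_n-P$. The diagonal of $A$ is constant, so $\tr(AB)=r\bar b$. Because $A\succeq0$,
$$
\|A\|_F^2=r\bar b+\tr\{A(A-B)\}\leq r\bar b+\sum_k\omega_kv_k'Av_k=r\bar b+\sum_k\omega_k(\omega_k+v_k'Bv_k).
$$
Inserting this and $z_k=\omega_k-s_k$ in the definition of $L$ gives
$$
L(B)\leq r(2m_0-\bar b)+\sum_k\bigl(\omega_kv_k'Bv_k+3s_k^2-2\omega_ks_k\bigr).
$$
Let $x_k=\omega_k/(1+\omega_k)$. By (\ref{eq:jensen}), $0\leq x_k-s_k\leq1-m_0$ and $\sum_k\omega_k\leq r$. The right-hand side therefore does not decrease when we replace $m_0$ by $1$ and every $s_k$ by $x_k$ at the same time. This yields
$$
\frac{L(B)}{r}\leq2-\bar b+\sum_{k,i}\pi_{ki}\,q(\omega_k,b_i),\qquad\pi_{ki}=\frac{(\omega_k+b_i)v_{ki}^2}{r}\geq0,
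$$
where $v_{ki}$ is the $i$th entry of $v_k$. From $Av_k=(\omega_kI_n+B)v_k$ we get $\sum_k\pi_{ki}=(AP)_{ii}/r$. Lemma~\ref{lem:rearr}, with the function $c$ of Lemma~\ref{lem:scalar}, now gives
$$
\sum_{k,i}\pi_{ki}c(b_i)=\frac{\tr\{c(B)AP\}}{r}\leq\frac1n\sum_ic(b_i)-\frac{\tr\{c(B)QAQ\}}{r}.
$$
Averaging the last bound of Lemma~\ref{lem:scalar} over $b_1,\ldots,b_n$, we arrive at
\begin{equation}\label{eq:deficit}
\kappa-\frac{L(B)}{r}\geq\frac{\kappa}{\theta_*}(1-m_0)+\frac{\tr\{c(B)QAQ\}}{r}+\sum_{k,i}\pi_{ki}\{c(b_i)-q(\omega_k,b_i)\}.
\end{equation}
All three terms on the right are nonnegative.\hfill$\square$

\medskip
The upper bounds in Theorem~\ref{thm:worst} follow from Theorem~\ref{thm:formula} and Proposition~\ref{prop:ineq}. The necessity of (\ref{eq:extremal}) comes from the fact that all three terms in (\ref{eq:deficit}) must vanish along a worst sequence of targets.

\subsection{Balanced Targets and the Repair Fraction}

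Call a target \emph{balanced} if the projection onto each of its eigenspaces has constant diagonal. Examples are circulant correlation matrices and correlation matrices whose nonzero eigenvalues are all equal. For these targets the formula is explicit.

\begin{corollary}\label{cor:balanced}
Assume (\ref{eq:model}). (a) For balanced targets, almost surely and in expectation,
$$
\|C^*-C_0\|_F^2=\sigma^2n\sum_{j=1}^n\ell\Bigl(\frac{\lambda_j(C_0)}{\sigma\sqrt n}\Bigr)+o(\sigma n^{3/2}).
$$
(b) For every sequence of targets, $1-R_n\leq(4+o(1))/(\sigma\sqrt n)$ almost surely, with equality for $C_0=I_n$.
\end{corollary}

By part (a), the error is $o(\sigma n^{3/2})$ at the identity and at the rank-one matrices. Weak factors are lost at little cost, and strong factors are too few to contribute. The equality in part (b) is the counterpart, for the projection, of the result of \citet{MontanariSen} that the maximum of $\langle W,C\rangle$ over $\mathcal{E}_n$ is asymptotic to $2n$.

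\section{Implications for Estimation}\label{sec:minimax}

We next ask how much is gained by abandoning the nearest correlation matrix. Let
$$
\kappa_0=\max_{\theta\geq1}\frac{2-\theta^{-2}}{\theta}=\frac{4\sqrt6}{9},
$$
where the maximum is attained at $\theta=\sqrt{3/2}$. For $\varepsilon\in(0,1)$, let $\chi$ be a smooth nondecreasing function that equals zero on $(-\infty,2+\varepsilon]$ and one on $[2+2\varepsilon,\infty)$. Put $f(x)=\chi(x)\sqrt{(x^2-4)_+}$, and let $\hat C_\varepsilon$ be the nearest correlation matrix to $a^{-1}f(a\tilde C)$. Unlike $C^*$, this estimator requires knowledge of $\sigma$.

\begin{theorem}[Minimax risk]\label{thm:minimax}
Assume (\ref{eq:model}).\newline
(i) For fixed $\varepsilon\in(0,1)$, $\sup_{C_0\in\mathcal{E}_n}\E\|\hat C_\varepsilon-C_0\|_F^2\leq(\kappa_0+12\varepsilon+o(1))\sigma n^{3/2}$.\newline
(ii) Suppose that $\xi$ has a density $p\in C^2(\mathbb{R})$ with $p''$ bounded and $J=\int_{p>0}(p')^2/p<\infty$. Then, with the infimum taken over all estimators based on $\tilde C$,
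$$
\inf_{\hat C}\sup_{C_0\in\mathcal{E}_n}\E\|\hat C-C_0\|_F^2\geq\Bigl(\frac{\kappa_0}{\sqrt J}-o(1)\Bigr)\sigma n^{3/2}.
$$
In particular, the minimax risk under Gaussian errors is $(\kappa_0+o(1))\sigma n^{3/2}$.
\end{theorem}

For an integer $N\geq3$, the density proportional to $(1-x^2/(2N+3))_+^N$ has bounded support, unit variance, and $J=N(2N+1)/\{(N-1)(2N+3)\}$, which tends to one as $N$ grows. So $\kappa_0$ is also the smallest constant that can be achieved for every bounded error law. The prior used in part (ii) is the law of the uncentered sample correlation matrix of about $\sqrt{2Jn/3}/\sigma$ observations on $n$ independent Gaussian variables.

The rule $\sqrt{x^2-4}$ and its loss $2-\theta^{-2}$ come from the fixed-rank theory \citep{ShabalinNobel,GavishDonoho}. Table~III of the latter paper lists the nuclear-norm constant of this rule as $1$, but its formula~(21) gives $\kappa_0$. The Bayes risk for rotationally invariant priors of sublinear rank is studied by \citet{HussonKo} and \citet{PBM}, and Step~1 in the proof of part (ii) rederives the case we need. The reduction of a general noise law to a Gaussian one through its Fisher information follows an idea of \citet{KXZ} for rank one.

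\section{Conclusion}

For bounded or Gaussian i.i.d.\ errors with $\sigma\sqrt n\to\infty$, the constant $4$ in the recovery bound (\ref{eq:hansen}) can be lowered to $\kappa\approx1.380$ and no further. The diagonal constraints can change the projection problem at the leading order, yet they do not raise its worst-case constant above that of soft thresholding. Shrinking the eigenvalues first lowers the constant toward $\kappa_0\approx1.089$, which is optimal under Gaussian errors. For other smooth error laws we have only located the minimax constant between $\kappa_0/\sqrt J$ and $\kappa_0$, and the regime in which $\sigma\sqrt n$ stays bounded is not covered.

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Proofs of Main Results}

We first prove Lemma~\ref{lem:scalar} and three probabilistic lemmas, then Theorem~\ref{thm:formula} and its consequences, and finally Theorem~\ref{thm:minimax}. The letter $K$ denotes positive constants that may depend on the law of $\xi$ and on fixed parameters $\varepsilon$ and $\delta$, but not on $n$ or the target. A scalar added to a matrix stands for a multiple of the identity. We write $G$ for a GOE matrix, with independent $N(0,1/n)$ entries above the diagonal and $N(0,2/n)$ entries on it. ``With high probability'' means with probability tending to one.

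\pf{Proof of Lemma~\ref{lem:scalar}}
We have $\partial q/\partial b=(\omega-x)(\omega+3x)/(\omega+b)^2\in[0,4]$ and $q(0,b)=0$, so $c$ is nondecreasing and nonnegative. Put $\theta=1+\omega$, $e=b-1$, and $\lambda=\kappa/\theta_*$. Since $\omega(1-x)=x$,
$$
2-b+q(\omega,b)=\frac{\ell(\theta)-e^2}{\omega+b}.
$$
This gives the value at $b=1$. It remains to prove that
$$
N=(\omega+b)\{\kappa+\lambda(b^{-1}-1)\}-\ell(\theta)+e^2=\{\kappa\theta-\ell(\theta)\}+e(\kappa-\lambda\theta)+e^2(1+\lambda\omega/b)
$$
is nonnegative. Here $\kappa-\lambda\theta=-\kappa\theta(x-x_*)$. Drop $e^2\lambda\omega/b$, minimize over $e$, and use (\ref{eq:factor}) to get
$$
N\geq\tfrac14\theta^2(x-x_*)^2\bigl\{4(1-x)(3x+6x_*-1)-\kappa^2\bigr\}.
$$
If $\omega\leq8$, then $x\in[0,\frac89]$. The concave function $4(1-x)(3x+6x_*-1)$ exceeds $7$ at $x=0$ and $1.97$ at $x=\frac89$, while $\kappa^2<1.91$. So $N\geq0$. If $\omega>8$, use the first expression for $N$ with $\kappa-\lambda>0.63$, $\lambda>0.74$, and $\ell\leq6$:
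$$
N\geq(\kappa-\lambda)(\omega+b)+\lambda-6+e^2\geq0.41+0.63e+e^2>0.
$$
This covers all cases.\hfill$\square$

\medskip
For a closed convex set $\mathcal{K}$ of symmetric matrices that contains $A$, define
$$
\Psi_{\mathcal{K}}(Z)=\max_{X\in\mathcal{K}}\bigl\{2\langle Z,X-A\rangle-\|X-A\|_F^2\bigr\}=\|Z\|_F^2-\min_{X\in\mathcal{K}}\|A+Z-X\|_F^2\geq0.
$$

\begin{lemma}[Concentration]\label{lem:conc}
Let $Z_0$ be a deterministic symmetric matrix, $t\in[0,2]$, and $V=\Psi_{\mathcal{K}}(tW+Z_0)$. Then $\Pr(|\sqrt V-\sqrt{\E V}|>x)\leq Ke^{-nx^2/K}$, where $K$ depends only on the law of $\xi$.
\end{lemma}

\noindent{\bf Proof.}
The function $\Psi_{\mathcal{K}}$ is convex with gradient $2(X-A)$, where $X$ is the projection of $A+Z$ onto $\mathcal{K}$. The projection inequality $\|X-A\|_F^2\leq\langle Z,X-A\rangle$ gives $\Psi_{\mathcal{K}}(Z)\geq\|X-A\|_F^2$. Hence $\sqrt{\Psi_{\mathcal{K}}}$ is $1$-Lipschitz and has convex sublevel sets, and $\sqrt V$ is $t\sqrt{2/n}$-Lipschitz in $(\xi_{ij})$. By Talagrand's inequality, a $1$-Lipschitz function with convex sublevel sets of independent $[0,1]$-valued variables deviates from its median by more than $x$ with probability at most $4e^{-x^2/4}$ \citep[theorem~7.12]{BLM}. For normal $\xi$ use Gaussian concentration instead. Integrating the tail shows that the median of $\sqrt V$ is within $K/\sqrt n$ of $\sqrt{\E V}$.\hfill$\square$

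\begin{lemma}[Universality]\label{lem:univ}
Let $F$ be smooth, with $F''$ bounded and $F''',F^{(4)},F^{(5)}\in L^2(\mathbb{R})$, and fix $t>0$. Then $\E\tr F(H+tW)-\E\tr F(H+tG)$ is bounded uniformly in $n$ and in the deterministic symmetric matrix $H$.
\end{lemma}

\noindent{\bf Proof.}
We use the interpolation method of \citet{LytovaPastur}. By rescaling $F$ and $H$ we may take $t=1$. The hypotheses give $F'''(x)=\int e^{\mathrm{i}xy}\psi(y)dy$ with $\int(1+|y|)|\psi(y)|dy<\infty$. For $i<j$, let $\Delta$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere, and let $\partial_{ij}$ be the derivative in the direction $\Delta$. Duhamel's formula gives
$$
\partial_{ij}^3\tr F(M)=\int\psi(y)\,\E_\alpha\tr\bigl(\Delta e^{\mathrm{i}y\alpha_1M}\Delta e^{\mathrm{i}y\alpha_2M}\Delta e^{\mathrm{i}y\alpha_3M}\bigr)dy,
$$
where $\alpha$ is uniform on the unit simplex. The trace is a sum of eight products of three entries of symmetric unitary matrices. Each $\Delta$ switches between $i$ and $j$, and there are three of them, so every product contains an $(i,j)$ entry. The absolute values of the entries of a unitary matrix sum to at most $n^{3/2}$. Hence $\sum_{i<j}|\partial_{ij}^3\tr F(M)|=O(n^{3/2})$, and one more differentiation gives $\partial_{ij}^4\tr F(M)=O(1)$, both uniformly in $M$.

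Let $G^\circ$ be $G$ with its diagonal set to zero, independent of $W$, and let $M_\tau=H+\sqrt\tau W+\sqrt{1-\tau}G^\circ$. Differentiate $\E\tr F(M_\tau)$ in $\tau$, and apply to each entry $X$ of $W$ and $G^\circ$ the expansion
$$
\E[X\varphi(X)]=\E X^2\,\E\varphi'(X)+\tfrac12\E X^3\,\E\varphi''(X)+O(\E X^4\sup|\varphi'''|).
$$
The variance terms cancel. The other terms contribute $O(n^{-3/2}n^{3/2})+O(n^{-2}n^2)=O(1)$. Finally, the Hessian of $\tr F$ is bounded by $\sup|F''|$ and $\E\|G-G^\circ\|_F^2=2$, so restoring the independent centered diagonal changes the expectation by $O(1)$.\hfill$\square$

\begin{lemma}[Outliers]\label{lem:outliers}
(i) Fix $\varepsilon>0$. For all large $n$, uniformly in the target, the positive diagonal matrix $B$, $t\in[\frac12,2]$, $k\leq n$, and $x\geq0$,
$$
\Pr\bigl\{\lambda_k(A-B+tG)>(\omega_k)_++t^2m((\omega_k)_+)+2\varepsilon+x\bigr\}\leq e^{-nx^2/16}.
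$$
(ii) Let $H$ be deterministic and symmetric. Suppose that the empirical spectral distribution of $H+G$ converges vaguely, in probability, to a deterministic subprobability measure $\rho$ on $(-\infty,x_0]$, and let $g(x)=\int(x-y)^{-1}\rho(dy)$. Fix $\delta>0$, let $k_n=o(n)$, and let $x_k\geq x_0+\delta$ be deterministic numbers with $x_k-g(x_k)\leq\lambda_k(H)-\delta$ for $1\leq k\leq k_n$. Then, with high probability, $\lambda_k(H+G)\geq x_k$ for all $1\leq k\leq k_n$.
\end{lemma}

\noindent{\bf Proof.}
By orthogonal invariance we work in an eigenbasis of $A-B$ or of $H$, with the eigenvalues in decreasing order.

(i) The $k$th eigenvalue is at most the maximum of $\sum_j\omega_jv_j^2+tv'Gv$ over unit vectors supported on $j\geq k$. For unit vectors, $\var(v'Gv-\tilde v'G\tilde v)\leq\frac4n\|v-\tilde v\|^2$. By the Sudakov--Fernique inequality, the expected maximum does not decrease if $v'Gv$ is replaced by $2\eta'v/\sqrt n$, where $\eta\sim N(0,I_n)$. Put $\omega=(\omega_k)_++\varepsilon$ and write $\sum_j\omega_jv_j^2=\omega-\sum_j(\omega-\omega_j)v_j^2$. Maximizing over each $v_j$ separately gives
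$$
\E\lambda_k(A-B+tG)\leq\omega+\frac{t^2}{n}\sum_{j\geq k}\frac{1}{\omega-\omega_j}.
$$
Let $b_{(1)}\leq\cdots\leq b_{(n)}$ be the ordered entries of $B$. The numbers $\omega_j+b_{(j)}$ are nonnegative and sum to $r$. For $j\geq k$ we have $(\omega-\omega_j)^{-1}-(\omega+b_{(j)})^{-1}\leq(\omega_j+b_{(j)})/\varepsilon^2$. So the expectation is at most $\omega+t^2m(\omega)+4r/(n\varepsilon^2)$. Since $m$ is decreasing and $r=o(n)$, Gaussian concentration of $\lambda_k$ completes the proof.

(ii) Partition $M=H+G$ after the first $k$ coordinates. Let $f_k(y)=(x_k-y)^{-1}\mathbf{1}\{y\leq x_0+\delta/2\}$ and $T=f_k(M_{22})$. On the $k$-dimensional space of vectors $(v,TG_{21}v)$, the quadratic form of $M-x_k$ equals
$$
v'(H_{11}-x_k+G_{11}+G_{12}TG_{21})v.
$$
The matrix $T$ has norm at most $2/\delta$ and is independent of $G_{21}$. Bernstein's inequality and a $\frac14$-net of the unit sphere of $\mathbb{R}^k$ give, for fixed $\varepsilon>0$,
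\begin{equation}\label{eq:net}
\Pr\bigl(\|G_{11}\|+\|G_{12}TG_{21}-\tfrac1n\tr T\|>\varepsilon\bigr)\leq4\cdot9^ke^{-n/K}.
\end{equation}
The sum of these probabilities over $k\leq k_n$ tends to zero. Because $f_k$ has total variation at most $4/\delta$, interlacing gives $|\tr T-\tr f_k(M)|\leq4k/\delta$. The functions $y\mapsto(x-y)^{-1}$, $x\geq x_0+\delta$, form a relatively compact family in $C_0((-\infty,x_0+\delta/2])$, so $\frac1n\tr f_k(M)-g(x_k)\to0$ in probability, uniformly in $k$. With high probability the quadratic form is thus at least $\{\lambda_k(H)-x_k+g(x_k)-\delta\}\|v\|^2\geq0$ for all $k\leq k_n$, and the Courant--Fischer theorem applies.\hfill$\square$

\pf{Proof of Theorem~\ref{thm:formula}}
Write $\Psi$ for $\Psi_{\mathcal{K}}$ with $\mathcal{K}=a\mathcal{E}_n$, and $\Phi$ for $\Psi_{\mathcal{K}}$ with $\mathcal{K}$ the positive semidefinite cone. The letter $D$ always denotes a diagonal matrix. Since $aI_n$ is strictly feasible, Lagrange duality gives $\Psi(Z)=\min_D\Phi(Z-D)$, where
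\begin{equation}\label{eq:dual}
\Phi(Z-D)=\|(A+Z-D)_+\|_F^2+2a\tr D-\|A\|_F^2-2\langle Z,A\rangle.
\end{equation}
Convolving $x_+^2$ with a smooth probability density supported in $[0,\varepsilon]$ gives a function $F$ that satisfies the hypotheses of Lemma~\ref{lem:univ} and $(x-\varepsilon)_+^2\leq F(x)\leq x_+^2$. For fixed $t$ and $\varepsilon$, uniformly in deterministic $D$, it follows that
\begin{equation}\label{eq:swap}
\E\Phi(tW-D-\varepsilon)\leq\E\Phi(tG-D)+2\varepsilon r+O(1),
\end{equation}
and the same holds with $W$ and $G$ interchanged.

\textit{Step 1 (upper bound on the value).} For $B\in\mathcal{B}$ and fixed $t\in[\frac12,2]$ let
\begin{align*}
U_t(B)&=\sum_k\{(\omega_k)_+-t^2s_k\}^2+2r(\bar b+t^2m_0)-\|A\|_F^2\\
&=U(B)+\tfrac12(t^2-1)\{L(B)+U(B)\}+(t^2-1)^2\sum_ks_k^2.
\end{align*}
By (\ref{eq:jensen}), $|L(B)+U(B)|\leq4r$ and $\sum_ks_k^2\leq r$. Take $D=B+t^2m_0+3\varepsilon$. Lemma~\ref{lem:outliers}(i) shows that the excess of $\lambda_k(A+tG-D)$ over $(\omega_k)_+-t^2s_k$ has exponentially small second moment. Hence $\E\Phi(tG-D)\leq U_t(B)+6\varepsilon r+o(1)$. As $\varepsilon$ is arbitrary, (\ref{eq:swap}) gives, uniformly in $B$,
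\begin{equation}\label{eq:upper}
\E\Psi(tW)\leq U_t(B)+o(r).
\end{equation}
The choice $B=I_n$ shows that $\E\Psi(tW)=O(r)$.

\textit{Step 2 (deterministic multipliers).} Let $D^*$ minimize $\Phi(W-D)$, so that $X^*=aC^*$ equals $(A+W-D^*)_+$. The matrix $X^*-(A+W-D^*)$ is positive semidefinite and has the same diagonal as $D^*$, so $D^*\succeq0$. From (\ref{eq:dual}) and $\Psi(W)\leq\|W\|_F^2$ we get $2a\tr D^*\leq\|A+W\|_F^2$. With high probability the entries of $D^*$ therefore lie in $[0,n^3]$. Rounding them up to multiples of $1/n$ increases (\ref{eq:dual}) by at most $2a$ and leaves at most $(n^4+1)^n$ possibilities. Lemma~\ref{lem:conc} and a union bound show that, with high probability,
$$
\sqrt{\Psi(W)+2a}\geq\inf_{D\succeq0}\sqrt{\E\Phi(W-D)}-K\sqrt{\log n}.
$$
Since $\log n=o(r)$ and $\E\Psi(W)=O(r)$, this gives $\inf_{D\succeq0}\E\Phi(W-D)\leq\E\Psi(W)+o(r)$. By (\ref{eq:swap}), there are deterministic $D=\diag(d_1,\ldots,d_n)\succeq0$ with
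\begin{equation}\label{eq:detD}
\E\Phi(G-D)\leq\E\Psi(W)+o(r)=O(r).
\end{equation}

\textit{Step 3 (the bulk of the spectrum).} Every subsequence has a further subsequence along which the empirical distribution of the $d_i$ and the mean spectral distribution of $G-D$ converge vaguely, to subprobability measures $\mu$ and $\rho$. In Steps~3 and~4 we work along such a subsequence. Taking $X=A+(G-D)_+$ in the definition of $\Phi$ shows that $\|(G-D)_+\|_F^2\leq\Phi(G-D)$. The latter has mean $o(n)$, so $\rho$ is supported in $(-\infty,0]$.

Let $g(\zeta)=\int(\zeta-y)^{-1}\rho(dy)$ and $w(\zeta)=\zeta-g(\zeta)$. For $\operatorname{Im}\zeta>0$, put $R=(\zeta+D-G)^{-1}$ and $g_n=\frac1n\E\tr R$. The Gaussian Poincar\'e inequality gives $\var(\frac1n\tr R)=O(n^{-2})$, so the spectral distribution also converges in probability. Integration by parts gives $\E[GR]=\frac1n\E[(\tr R)R+R^2]$, whence $(\zeta-g_n+D)\E R=I_n+O(n^{-1})$ in operator norm. In the limit we obtain the equation of \citet{Pastur},
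\begin{equation}\label{eq:pastur}
g(\zeta)=\int\frac{\mu(dy)}{w(\zeta)+y}.
\end{equation}
Its imaginary part gives $\int|w+y|^{-2}\mu(dy)=-\operatorname{Im}g/\operatorname{Im}w\leq1$, and hence $|g|\leq1$. On $(0,\infty)$ the function $w$ is real, with $w'\geq1$ and $w_0=w(0+)\geq-1$. By Fatou's lemma, $\int(v+y)^{-2}\mu(dy)\leq1$ for every $v>w_0$. Integrating this over bounded intervals of $v$ shows that $\mu\{y<-w_0\}=0$. So $w(x)+y\geq x$ on the support of $\mu$ for every $x>0$, and (\ref{eq:pastur}) extends to these $x$. By strict monotonicity, $\int(w(x)+y)^{-2}\mu(dy)<1$.

\textit{Step 4 (lower bound on the value).} Fix $\delta\in(0,1)$ and put $b_i=\max\{d_i+w(\delta),\delta/2\}$. The second term in the maximum is active for $o(n)$ indices and raises each such $b_i$ by at most $2$. Vague convergence gives $B\in\mathcal{B}$ for large $n$, and
$$
m(\omega)\to\int\frac{\mu(dy)}{\omega+w(\delta)+y}\qquad\text{uniformly in }\omega\geq0.
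$$
In particular $m_0\to g(\delta)$, so that
\begin{equation}\label{eq:traceD}
2r(\bar b+m_0)=2a\tr D+2\delta r+o(r).
\end{equation}
Since $B\succeq\delta/2$, at most $2r/\delta$ of the $\omega_k$ are positive. For each of them define $y_k>\delta$ by $w(y_k)=\omega_k+w(\delta)$. By (\ref{eq:pastur}), $g(y_k)=m(\omega_k)+o(1)$, and hence $y_k=z_k+\delta+o(1)$, uniformly in $k$. Because $B\succeq D+w(\delta)$, the numbers $x_k=y_k-\delta/2\geq\delta/2$ satisfy
$$
w(x_k)\leq\omega_k+w(\delta)-\delta/2\leq\lambda_k(A-D)-\delta/2.
$$
Adding $A$ to $G-D$ raises the ordered eigenvalues by a total of $r=o(n)$, so the limit $\rho$ is unchanged. Lemma~\ref{lem:outliers}(ii) shows that, with high probability, $\lambda_k(A-D+G)\geq x_k\geq z_k$ for all these $k$. Also $\var\langle G,A\rangle\leq2r^2/n$. By (\ref{eq:dual}) and (\ref{eq:traceD}), $\Phi(G-D)\geq U(B)-3\delta r$ with high probability. Since $\Phi\geq0$, (\ref{eq:detD}) gives $U(B)\leq\E\Psi(W)+3\delta r+o(r)$. The subsequence and $\delta$ were arbitrary, so together with (\ref{eq:upper}),
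\begin{equation}\label{eq:value}
\E\Psi(W)=\inf_{\mathcal{B}}U+o(r)=U(B_n)+o(r).
\end{equation}

\textit{Step 5 (from the value to the error).} Lemma~\ref{lem:conc} and the Borel--Cantelli lemma give $\Psi(tW)=\E\Psi(tW)+o(r)$ almost surely for each fixed $t$. As $\sigma^2n\Psi(W)=\|E\|_F^2-\|\tilde C-C^*\|_F^2$, the second claim follows. The convex function $t\mapsto\Psi(tW)$ has derivative $2\langle W,X^*-A\rangle=\Psi(W)+\|X^*-A\|_F^2$ at $t=1$. For $0<h\leq\frac12$, therefore,
$$
\frac{\Psi(W)-\Psi((1-h)W)}{h}\leq\Psi(W)+\|X^*-A\|_F^2\leq\frac{\Psi((1+h)W)-\Psi(W)}{h}.
$$
By (\ref{eq:upper}), (\ref{eq:value}), and the expansion of $U_t$, the right-hand side is at most $L(B_n)+U(B_n)+9hr+o(r)$, and the left-hand side is at least $L(B_n)+U(B_n)-9hr-o(r)$. Both bounds hold almost surely and in expectation. Letting $h\downarrow0$ along a sequence proves the first claim.\hfill$\square$

\pf{Proof of Corollary~\ref{cor:balanced}}
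Fix $B\in\mathcal{B}$. Let $e_j$ be orthonormal eigenvectors of $A$ and $\beta_j=e_j'Be_j$. The function $z^2$ is convex, so $\tr z(A-B)^2\geq\sum_jz(\theta_j-\beta_j)^2$. Also $\sum_j\theta_j\beta_j=r\bar b$. Hence, for any target,
\begin{equation}\label{eq:peierls}
U(B)\geq\sum_j\gamma(\theta_j,\beta_j),\qquad\gamma(\theta,\beta)=z(\theta-\beta)^2+2\theta(\beta+m_0)-\theta^2.
\end{equation}
The function $\gamma$ is convex in $\beta$. It is nonnegative because $z(\theta-\beta)\geq(\theta-\beta-m_0)_+$. We claim that, for $\beta>0$ and $\varepsilon\geq0$,
\begin{equation}\label{eq:gamma}
m(\omega)+\varepsilon\geq\frac{1}{\omega+\beta}\ \text{ for all }\omega\geq0\qquad\Longrightarrow\qquad\gamma(\theta,\beta)\geq u(\theta)-2\varepsilon\theta.
\end{equation}
Indeed, $y=\beta+m_0+\varepsilon\geq\beta+1/\beta\geq2$, which settles the case $\theta\leq1$. For $\theta>1$ we have $z(\theta-\beta)\geq(\theta+1/\theta-y)_+$. This follows from the hypothesis at $\omega=\theta-\beta$ if $\beta<\theta$, and from $y\geq\theta+1/\theta$ otherwise. The function $(\theta+1/\theta-y)_+^2+2\theta y$ increases on $y\geq2$, which proves (\ref{eq:gamma}).

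For a balanced target, the $\beta_j$ average to $\bar b$ over each eigenspace, and $m(\omega)\geq1/(\omega+\bar b)$ by Jensen's inequality. So $U(B)\geq\sum_j\gamma(\theta_j,\bar b)\geq U(I_n)$, and part (a) follows from Theorem~\ref{thm:formula} and (\ref{eq:atI}). For part (b), Theorem~\ref{thm:formula} and $\|E\|_F^2\sim\sigma^2n^2$ give $1-R_n=\{\inf_{\mathcal{B}}U+o(r)\}/n$. The infimum is at most $4r$, and it equals $4r-ar$ at the balanced target $I_n$.\hfill$\square$

\pf{Proof of Theorem~\ref{thm:worst}}
Theorem~\ref{thm:formula} and Proposition~\ref{prop:ineq} give the upper bounds in part (i) along every sequence of targets, and hence for the supremum. The matching lower bound follows from the sufficiency of (\ref{eq:extremal}), which we also prove in expectation, and the example after the theorem.

\textit{Sufficiency.} Under (\ref{eq:extremal}), Lidskii's inequality gives $\sum_j|\theta_j-\theta_*\mathbf{1}\{j\leq\operatorname{rank}P_n\}|=o(r)$. So there is an index set $S$ such that $\theta_j\to\theta_*$ uniformly on $S$ and $\sum_{j\notin S}\theta_j=o(r)$. Let $k=|S|$, $\underline\theta=\min_{j\in S}\theta_j$, and $P=\sum_{j\in S}e_je_j'$. Since $\underline\theta P\preceq A$, the probability weights $P_{ii}/k$ are at most $(1+\varepsilon_n)/n$, where $\varepsilon_n=r/(k\underline\theta)-1\to0$. For $B\in\mathcal{B}$ let $\beta=\sum_ib_iP_{ii}/k$, which is the average of the $\beta_j$ over $S$. Jensen's inequality gives $1/(\omega+\beta)\leq(1+\varepsilon_n)m(\omega)\leq m(\omega)+\varepsilon_n$.

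In (\ref{eq:peierls}) we drop the terms with $j\notin S$. Since $\gamma(\theta,\beta)+\theta^2$ increases in $\theta$, convexity and (\ref{eq:gamma}) give, uniformly in $B$,
$$
U(B)\geq k\gamma(\underline\theta,\beta)-o(r)\geq ku(\underline\theta)-o(r)\geq U(I_n)-o(r).
$$
Theorem~\ref{thm:formula} therefore applies with $B_n=I_n$, and $L(I_n)=\sum_j\ell(\theta_j)=\kappa r+o(r)$.

\textit{Necessity.} Suppose the limit is $\kappa$, and let $B=B_n$ be as in Theorem~\ref{thm:formula}. Then $L(B)/r\to\kappa$, so each term on the right of (\ref{eq:deficit}) tends to zero. We return to the notation of that display. The first term gives $\frac1n\sum_i(b_i^{-1}-1)^2\leq2(1-m_0)\to0$. Hence $b_i\to1$ uniformly on a set $S$ of $n-o(n)$ coordinates. By Lemma~\ref{lem:scalar}, uniformly for $i\in S$ and $\omega\geq0$,
$$
c(b_i)\to\kappa-1>0,\qquad c(b_i)-q(\omega,b_i)=\kappa-\frac{\ell(1+\omega)}{1+\omega}+o(1).
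$$
Let $I_S$ be the projection onto the coordinates in $S$. The second term in (\ref{eq:deficit}) gives $\tr(I_SQAQ)=o(r)$, and then $|\tr(I_SAQ)|\leq\{r\tr(I_SQAQ)\}^{1/2}=o(r)$ by Cauchy--Schwarz. The weights $\pi_{ki}$ have total mass at most one, and their mass on $i\in S$ is $\tr(I_SAP)/r\to1$.

The third term and (\ref{eq:factor}) now show that, for some $\varepsilon_n\to0$, the mass on $T=\{k:|1+\omega_k-\theta_*|\leq\varepsilon_n\}$ tends to one. Let $P_n=\sum_{k\in T}v_kv_k'$. Then $\tr(AP_n)=r-o(r)$, so
$$
\|A-P_nAP_n\|_*\leq2\bigl[r\tr\{A(I_n-P_n)\}\bigr]^{1/2}=o(r).
$$
Writing $A-\theta_*=(A-B+1-\theta_*)+(B-1)$, we also have
$$
\|P_nAP_n-\theta_*P_n\|_*\leq r\sum_{k\in T}\sum_i\pi_{ki}\frac{\varepsilon_n+|b_i-1|}{\omega_k+b_i}=o(r),
$$
because the fraction is bounded for $k\in T$ and tends to zero uniformly for $i\in S$. Thus $\|A-\theta_*P_n\|_*=o(r)$, which is (\ref{eq:extremal}).\hfill$\square$

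\pf{Proof of Theorem~\ref{thm:minimax}}
(i) Projection onto $\mathcal{E}_n$ does not increase the error, so it suffices to bound $\E\|f(Y)-A\|_F^2$ for $Y=A+W$ along an arbitrary sequence of targets. Let $F(x)=\int_{-\infty}^xf$ and $F_1(x)=f(x)^2-2xf(x)$. Both satisfy the hypotheses of Lemma~\ref{lem:univ}, vanish on $(-\infty,2+\varepsilon]$, and have derivatives bounded by $K(1+|x|)$. Since $F$ is convex, so is $\tr F$, and for $0<h\leq\varepsilon/4$,
\begin{align*}
\|f(Y)-A\|_F^2&=\|A\|_F^2+\tr F_1(Y)+2\langle W,f(Y)\rangle\\
&\leq\|A\|_F^2+\tr F_1(Y)+\tfrac2h\{\tr F(Y+hW)-\tr F(Y)\}.
\end{align*}
In the expectation of the last line, $W$ may be replaced by $G$ at a cost of $O(1)$.

For $t\in\{1,1+h\}$, let $y_t(\theta)=\theta+t^2/\theta$ if $\theta\geq t$ and $y_t(\theta)=2t$ otherwise. Apply Lemma~\ref{lem:outliers}(i) with $B=tI_n$. Apply Lemma~\ref{lem:outliers}(ii) with $H=A/t$ and $\rho$ the semicircle law, for which $g(\theta+1/\theta)=1/\theta$ when $\theta\geq1$. Together they show that
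$$
\Delta_n=\max_k\bigl|\max\{\lambda_k(A+tG),2t\}-y_t(\theta_k)\bigr|\to0
$$
in probability. The convergence also holds in $L^2$, since $\Delta_n\leq t\|G\|+t$. In the difference $\tr F(A+tG)-\sum_kF(y_t(\theta_k))$, the at most $4r/\varepsilon$ indices with $\theta_k\geq\varepsilon/4$ contribute at most $K\Delta_n(1+\Delta_n)r$ in absolute value. The others contribute only if $\|G\|>2+\varepsilon/5$, which has exponentially small probability. The difference therefore has mean $o(r)$, and the same holds for $F_1$. Consequently,
$$
\E\|f(Y)-A\|_F^2\leq\sum_k\Bigl[\theta_k^2+F_1(y_1(\theta_k))+\tfrac2h\{F(y_{1+h}(\theta_k))-F(y_1(\theta_k))\}\Bigr]+o(r).
$$
For $\theta_k=\theta\leq1$ the summand is $\theta^2\leq\kappa_0\theta$. For $\theta>1$ put $y=\theta+1/\theta$. Since $y_{1+h}(\theta)\leq y+(2h+h^2)/\theta$, $f$ is Lipschitz, and $f(y)\leq\theta$, the summand is at most
$$
\theta^2+f(y)^2-2yf(y)+\frac{4f(y)}{\theta}+Kh=2-\theta^{-2}+\bigl\{f(y)-\sqrt{y^2-4}\bigr\}^2+Kh\leq(\kappa_0+12\varepsilon+Kh)\theta,
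$$
where $K$ does not depend on $h$. Sum over $k$ and let $h\downarrow0$.

(ii) We have $J\geq1$, with equality for normal $\xi$. In this part $a$, $A$, and $r$ are defined with $\sigma/\sqrt J$ in place of $\sigma$. It then suffices to find a prior for which $\E\|A-\E[A|\tilde C]\|_F^2\geq(\kappa_0-o(1))r$. Let $\theta=\sqrt{3/2}$ and $k=\lfloor r/\theta\rfloor$. Let $V$ be an $n\times k$ matrix of independent standard normals, and let $C_0$ be the Gram matrix of its normalized rows. The projection $P$ onto the column space of $V$ is orthogonally invariant in law. Since $\log n=o(k)$ and $k=o(n)$, outside an event of probability $o(n^{-2})$ all row norms of $V$ are $(1+o(1))\sqrt k$ and all its singular values are $(1+o(1))\sqrt n$. In that case $\|A-\theta P\|=o(1)$. The rank of $A-\theta P$ is at most $2k$ and its Frobenius norm is always at most $2r$, so
\begin{equation}\label{eq:close}
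\E\|A-\theta P\|_F^2=o(r).
\end{equation}
For a bounded random symmetric matrix $X$, independent of $G$, let $\mathcal{I}_X(\tau)$ be the mutual information between $X$ and $\sqrt\tau X+G$. Let $\mmse_X(\tau)$ be the Bayes risk for estimating $X$ from this observation in squared Frobenius norm. This risk is nonincreasing in $\tau$, and $\mathcal{I}_X'(\tau)=\frac n4\mmse_X(\tau)$ \citep{GSV}.

\textit{Step 1 (the invariant prior).} Fix $h>0$, and let $\vartheta=\theta\sqrt{1+h}$ and $Y=\vartheta P+G$. The posterior mean $\E[P|Y]$ is orthogonally equivariant. It therefore commutes with the reflection in each eigenvector $e_j$ of $Y$ and is diagonal in that basis. With $p_j=e_j'Pe_j$, it follows that $\|P-\E[P|Y]\|_F^2\geq k-\sum_jp_j^2$.

Let $g$ be the Stieltjes transform of the semicircle law. For $\operatorname{Im}\zeta>0$, apply (\ref{eq:net}) with $T$ the real and imaginary parts of $(\zeta-G_{22})^{-1}$, in a basis adapted to $P$. The Schur complement formula gives
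$$
\bigl\|P(\zeta-Y)^{-1}P-\{\zeta-\vartheta-g(\zeta)\}^{-1}P\bigr\|\to0\qquad\text{in probability}.
$$
The scalar factor equals $g/(1-\vartheta g)$. It is the Stieltjes transform of a probability measure $\nu$ whose only atom is at $\vartheta+1/\vartheta$ and has mass $1-\vartheta^{-2}$. Resolvent functions and their conjugates span a dense subspace of $C_0(\mathbb{R})$, so $\|P\varphi(Y)P\|\to\int\varphi\,d\nu$ in probability for each nonnegative $\varphi\in C_0(\mathbb{R})$. If $\varphi\geq1$ on an interval, the eigenvectors with eigenvalues in that interval satisfy $\max p_j\leq\|P\varphi(Y)P\|$ and $\sum p_j\leq k\|P\varphi(Y)P\|$. With high probability the spectrum lies in $[-3,\vartheta+3]$. Partition this interval ever more finely, keeping the atom in the interior of a cell. Since $\sum_jp_j^2\leq k$, we obtain $\E\sum_jp_j^2\leq k(1-\vartheta^{-2})^2+o(k)$, and so
\begin{equation}\label{eq:mmse}
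\mmse_{\theta P}(1+h)\geq\theta^2k\{1-(1-\vartheta^{-2})^2\}-o(k).
\end{equation}

\textit{Step 2 (the prior on the elliptope).} For $\varepsilon\in(0,1)$ and independent GOE matrices $G_1$ and $G_2$, the observation $\sqrt\tau A+G$ can be realized as the sum of $\sqrt\tau\theta P+\sqrt{1-\varepsilon}G_1$ and $\sqrt\tau(A-\theta P)+\sqrt\varepsilon G_2$. Data processing and the conditional independence of these two terms give, for fixed $\tau$,
$$
\mathcal{I}_A(\tau)\leq\mathcal{I}_{\theta P}\Bigl(\frac{\tau}{1-\varepsilon}\Bigr)+\mathcal{I}_{A-\theta P}\Bigl(\frac\tau\varepsilon\Bigr)\leq\mathcal{I}_{\theta P}(\tau)+\frac{n\tau}{4}\Bigl\{\frac{\varepsilon\theta^2k}{1-\varepsilon}+\frac{o(r)}{\varepsilon}\Bigr\},
$$
where we used (\ref{eq:close}). Since $\E\|A\|_F^2=O(r)$, the roles of $A$ and $\theta P$ can be exchanged. Thus $\mathcal{I}_A(\tau)=\mathcal{I}_{\theta P}(\tau)+o(nr)$.

\textit{Step 3 (one non-Gaussian entry).} Let $X=(C_0)_{12}/\sigma$ and $\alpha^2=\E X^2=1/(\sigma^2k)$. Then $\alpha\to0$ and $\E X^6=O(\alpha^6)$. We claim that, uniformly over side information $Z$ such that $\xi$ is independent of $(X,Z)$,
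\begin{equation}\label{eq:channel}
I(Z;X+\xi)=\tfrac J2\var(\E[X|Z])+o(\alpha^2).
\end{equation}
The left-hand side is $\int\Ent(\varphi_y)dy$, where $\varphi_y=\E[p(y-X)|Z]$ and $\Ent(\varphi)=\E[\varphi\log\varphi]-\E\varphi\log\E\varphi$. Let $j=(p')^2/p$ where $p>0$, and $j=0$ elsewhere. If $p(y)>0$, we use $\varphi_y=p(y)-p'(y)\E[X|Z]+O(\E[X^2|Z])$ and the inequality $|x\log x-x+1-\frac12(x-1)^2|\leq|x-1|^3$, $x\geq0$, to get
$$
\Ent(\varphi_y)=\tfrac12j(y)\var(\E[X|Z])+O_y(\alpha^3).
$$
The density of $\sigma X$ is proportional to $(1-x^2)^{(k-3)/2}$, whose logarithm has second derivative at most $-(k-3)$. The criterion of \citet{BakryEmery} therefore gives $\Ent(\psi(X)^2)\leq2\E\psi'(X)^2/\{\sigma^2(k-3)\}$ for Lipschitz $\psi$. The function $\sqrt p$ is Lipschitz because $p\geq0$ and $p''$ is bounded. By Jensen's inequality, for every $y$,
$$
\Ent(\varphi_y)\leq\Ent(p(y-X))\leq K\alpha^2\,\E j(y-X).
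$$
Now $\E j(\cdot-X)\to j$ in $L^1$. So the set $\{p=0\}$ contributes $o(\alpha^2)$, and generalized dominated convergence on $\{p>0\}$ proves (\ref{eq:channel}). Subtracting (\ref{eq:channel}) from its special case $Z=X$ yields
\begin{equation}\label{eq:channel2}
I(X;X+\xi\,|\,Z)=\tfrac J2\E\var(X|Z)+o(\alpha^2).
\end{equation}
The same argument gives (\ref{eq:channel2}) with $\xi$ replaced by a $N(0,1/J)$ variable.

\textit{Step 4 (all entries).} Let $Y_h=\sqrt hA+G$ be an additional observation with independent noise. In $I(A;\tilde C,Y_h)$, replace the $\xi_{ij}$ by $N(0,1/J)$ variables one at a time. By the chain rule and (\ref{eq:channel2}), with $Z$ the collection of all other observations, each replacement changes the information by $o(\alpha^2)$. The total change is $o(n^2\alpha^2)=o(nr)$. The diagonal of $A$ is known, so the resulting Gaussian experiment has information $\mathcal{I}_A(1+h)$. In the same way, $I(A;\tilde C)=\mathcal{I}_A(1)+o(nr)$. Applying the derivative formula conditionally on $\tilde C$, and then Step~2, we get
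\begin{align*}
\frac{nh}{4}\E\|A-\E[A|\tilde C]\|_F^2\geq I(A;Y_h\,|\,\tilde C)&=\mathcal{I}_{\theta P}(1+h)-\mathcal{I}_{\theta P}(1)+o(nr)\\
&\geq\frac{nh}{4}\mmse_{\theta P}(1+h)-o(nr).
\end{align*}
Insert (\ref{eq:mmse}), let $n\to\infty$, and then let $h\downarrow0$. The lower bound becomes $(2-\theta^{-2})k-o(r)=(\kappa_0-o(1))r$, as required. The last statement of the theorem follows from (i) and (ii) with $J=1$.\hfill$\square$

\end{document}
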